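\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathrm{O}}

\title{The smallest deterministic environment underlying a POMDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong showed that every Partially Observable Markov Decision Process (POMDP) is counterfactually equivalent, for $m$ turns, to a deterministic POMDP whose only randomness is its initial state.
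This paper finds the smallest such POMDP, for every environment and every $m$, and computes its exact size in the worst case.
It also determines when one finite, or one countable, deterministic POMDP works for all $m$ at once.
Both conditions can be tested in polynomial time.
For ordinary equivalence, it finds the optimal growth rate for every environment, and shows that $\ell^m m^{\bigO(\log m)}$ states always suffice when there are $\ell$ observations.
The base $\ell$ is optimal, and does not depend on the numbers of states and actions.
\end{abstract}

\section{Introduction}

A Partially Observable Markov Decision Process (POMDP) draws new randomness on every turn.
For simulation and for causal reasoning, it is often better to draw all of it at the start, so that an agent has only one unknown to learn.
Ng and Jordan \cite{ng} did this with a continuum of states.
Armstrong \cite{armstrong} did it with finitely many states, for any finite number $m$ of turns.
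His deterministic environment is \emph{counterfactually equivalent} to the original: no group of agents sharing the same randomness can tell the two apart.

For a POMDP with $n$ states, $k$ actions and $\ell$ observations, that construction has
\begin{equation}\label{eq:old}
n^2\ell^n(m+1)\,(\ell n^k)^{nm}
\end{equation}
states.
Armstrong observed that much smaller ones sometimes exist.
This paper determines how small they can be.

It first constructs the smallest counterfactually equivalent deterministic environment, for every POMDP and every $m$ (Theorem~\ref{thm:main}).
The worst-case size is given exactly by a power of an explicit $n\times n$ matrix.
Its growth rate is smaller than that of \eqref{eq:old} by a factor of at least $n!$ per turn.

It then removes the bound on the number of turns (Theorem~\ref{thm:all}).
Two polynomial-time tests decide whether finitely many states suffice, and whether countably many do.
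In the finite case, the worst-case size is $\exp(\frac{k-1}{2}n^2\ln n+\bigO(n^2))$ for fixed $k,\ell\geq2$.
Countably many states do not suffice in general, contrary to what a remark in \cite{armstrong} suggests.

Finally, it shows that ordinary equivalence, which involves a single agent, is far cheaper (Theorem~\ref{thm:one}).
Here the best general bound we know of comes from Koller and Megiddo \cite{koller}.
They replace any randomised strategy in a game by a mixture whose support is no larger than the game tree, which gives $\bigO((k\ell)^m)$ initial states.
We lower the base from $k\ell$ to the optimal $\ell$, while counting all states and keeping the equivalence exact.
For each individual POMDP, the number of initial states is determined up to a polynomial factor.
For two agents, the base cannot in general be lowered below $k\ell$.

Several of the tools are borrowed.
Response trees are the sequential form of the response functions of causal inference \cite{balke,zhang}.
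Our minimisation argument is of the kind used for cover automata \cite{campeanu}.
Decision diagrams have been counted layer by layer in \cite{clement}, and at bounded width through automata for their canonical forms in \cite{demelo}.
The single-agent result extends greedy coupling \cite{kocaoglu} to interactive processes.
The entropy of the initial randomness in exact causal simulation, a different cost from ours, is studied in \cite{seed}.

\section{Setup and notation}

As in \cite{armstrong}, an \emph{environment} is a POMDP without rewards, $\mu=(\St,\Ac,\Ob,T,O,T_0)$.
It has
\begin{itemize}
\item finite sets $\St$, $\Ac$, $\Ob$ of states, actions and observations, of sizes $n$, $k$, $\ell$,
\item transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid s)$,
\item a distribution $T_0$ for the state $s_0$.
\end{itemize}
The agent first sees $o_0\sim O(\cdot\mid s_0)$.
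On turn $t\geq1$ it picks $a_t$, the state becomes $s_t\sim T(\cdot\mid s_{t-1},a_t)$, and it sees $o_t\sim O(\cdot\mid s_t)$.

The environment is \emph{deterministic} if $T$ and $O$ take only the values $0$ and $1$.
It is \emph{positive} if they never take the value $0$.
The \emph{initial states} are those with $T_0(s)>0$.
If $T(s'\mid s,a)>0$, then $s'$ is an \emph{$a$-successor} of $s$, and the \emph{transition graph} has an edge from $s$ to $s'$.
A state is \emph{reachable} if some path leads to it from an initial state; the path can be taken of length less than $n$.
Write $\mu_s$ for $\mu$ started at $s$.

A \emph{history} of length $t$ is a sequence $h=o_0a_1o_1\ldots a_to_t$.
Let $w_\mu(h)$ be the probability of seeing $o_0,\ldots,o_t$ when the actions $a_1,\ldots,a_t$ are played.
A \emph{policy} $\pi$ assigns a distribution on $\Ac$ to each history.
The probability of $h$ under $\pi$ is $w_\mu(h)\pi[h]$, where
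\[
\pi[h]=\prod_{i=1}^t\pi(a_i\mid o_0a_1\ldots o_{i-1}).
\]
Unless stated otherwise, implied constants may depend on $\mu$ but not on $m$.

\section{Equivalence and response trees}

Environments that are compared always have the same $\Ac$ and $\Ob$.

\subsection{Equivalence and counterfactual equivalence}

\begin{definition}[Equivalence]
Two environments $\mu,\mu^*$ are \emph{$m$-equivalent} if $w_\mu=w_{\mu^*}$ on histories of length at most $m$.
They are \emph{equivalent} if this holds for every $m$.
\end{definition}

All probabilities and conditional probabilities of such histories then agree, under every policy.

\begin{definition}[Environment policy]
The random \emph{environment policy} of length $m\leq\infty$ is the table $\omega=(\widehat T_0,\widehat T,\widehat O)$ with independent entries
\[
\widehat T_0\sim T_0,\qquad
\widehat T(s,a,i)\sim T(\cdot\mid s,a)\quad(1\leq i\leq m),\qquad
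\widehat O(s,i)\sim O(\cdot\mid s)\quad(0\leq i\leq m).
\]
\end{definition}

Given $\omega$, each word $u$ of actions leads to a definite state $s_u$.
The empty word $\epsilon$ leads to $\widehat T_0$, and $s_{ua}=\widehat T(s_u,a,|u|+1)$.
An agent who has played $u$ sees $\widehat O(s_u,|u|)$.
Let $\mu(h\mid\omega,\pi)$ be the resulting probability of $h$ under $\pi$.

\begin{definition}[Counterfactual equivalence]
Two environments are \emph{$m$-equivalent for $r$ agents} if they give the same value to
\begin{equation}\label{eq:cf}
\E\prod_{j=1}^r\mu(h^j\mid\omega,\pi_j)
\end{equation}
for all policies $\pi_j$ and all histories $h^j$ of length at most $m$.
They are \emph{$m$-counterfactually equivalent} if this holds for every $r$, and \emph{counterfactually equivalent} if it holds for every $r$ and $m$.
\end{definition}

The last two notions are those of \cite{armstrong}. The case $r=1$ is $m$-equivalence.

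\subsection{Response trees}

A \emph{tree} of depth $m\leq\infty$ is a map $\tau$ from finite action words of length at most $m$ to $\Ob$.
Its \emph{subtree} at $u$ is $\tau_u(v)=\tau(uv)$, which has depth $m-|u|$.
Its \emph{width} is the maximum over $t$ of $|\{\tau_u:|u|=t\}|$.
Write $\sigma\preceq\tau$ if $\sigma$ is the truncation of $\tau$ to some depth.
Any two truncations of one tree are comparable.

A tree \emph{contains} $h=o_0a_1\ldots a_to_t$ if $\tau(a_1\ldots a_i)=o_i$ for $0\leq i\leq t$.
Put $\chi_\tau(h)=1$ in that case, and $\chi_\tau(h)=0$ otherwise.

\begin{definition}[Response tree]
The \emph{response tree} of $\mu$ is the random tree $R_m(u)=\widehat O(s_u,|u|)$ of depth $m$.
For finite $m$, let $\Rs_m$ be the set of its values of positive probability.
Write $R^s_m$ and $\Rs^s_m$ for the same objects in $\mu_s$.
\end{definition}

Thus $w_\mu=\E\chi_{R_m}$.
The width of $R_m$ is at most $n$, since words of equal length leading to the same state have the same subtree.

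\begin{proposition}\label{prop:law}
Two environments are $m$-counterfactually equivalent if and only if their trees $R_m$ have the same law.
They are counterfactually equivalent if and only if their trees $R_\infty$ have the same law.
\end{proposition}
\begin{proof}
We have $\mu(h\mid\omega,\pi)=\chi_{R_m}(h)\pi[h]$, so the law of $R_m$ determines \eqref{eq:cf}.
Conversely, take the $k^m$ histories of length $m$ contained in a tree $\tau$, each with the policy that plays its actions.
Then \eqref{eq:cf} equals $\Prob(R_m=\tau)$.
Finally, the law of $R_\infty$ is determined by those of its finite truncations.
\end{proof}

In a deterministic environment each state $x$ has a fixed infinite tree $\tau^x$, and $R_\infty$ is the tree of the starting state.
This makes sense on any measurable state space.
For infinite deterministic environments, we take Proposition~\ref{prop:law} as the definition.

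\begin{lemma}\label{lem:restart}
Let $\Fs_t$ be generated by $\widehat T_0$, the entries of $\widehat T$ with $i\leq t$, and the entries of $\widehat O$ with $i<t$.
Then $\Fs_t$ determines $R_{t-1}$ (for $t\geq1$) and the states $s_u$ with $|u|=t$.
For such $u$, the conditional law of $(R_\infty)_u$ given $\Fs_t$ is the law of $R^s_\infty$ with $s=s_u$.
\end{lemma}
\begin{proof}
The first claim is immediate.
The subtree is computed from $s_u$ and the remaining entries.
These are independent of $\Fs_t$, and their law is unchanged by a shift of time.
\end{proof}

\section{Examples}

Take $n=k=\ell=2$.
Let each action lead to a uniformly random state, and let each state show a uniformly random bit.
One agent sees independent fair bits, so a rotating register of $m+1$ random bits is $m$-equivalent to this environment.
It has $2^{m+1}$ states.
For two agents, Proposition~\ref{prop:two} will show that at least $4^m$ states are needed.
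For any number of agents, Theorem~\ref{thm:main} will give the exact minimum
\[
\begin{pmatrix}1&0\end{pmatrix}
\begin{pmatrix}2&4\\1&26\end{pmatrix}^{m}
\begin{pmatrix}2\\1\end{pmatrix}
=2,\ 8,\ 128,\ 3200,\ \ldots\qquad(m=0,1,2,3,\ldots).
\]
This grows with base $14+\sqrt{148}\approx26.17$, whereas \eqref{eq:old} equals $16(m+1)64^m$.

Next take a starting state that shows a blank, with actions \emph{wait} and \emph{flip}.
Waiting changes nothing.
Flipping leads, with equal probability, to an absorbing state showing heads or one showing tails.
One agent flips at most once, so the coin can be tossed in advance.
This gives an equivalent deterministic environment with four states.

However, agents who flip on different turns get independent results.
So $R_\infty$ holds infinitely many fair bits, and no countable deterministic environment is counterfactually equivalent.
Now suppose that each wait has probability $1/2$ of leading to a blank absorbing state.
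Then the number of bits is finite but unbounded, and countably many states are necessary and sufficient.

\section{Smallest underlying deterministic environment}

Let $D_m(\mu)$ be the least number of states of a deterministic environment that is $m$-counterfactually equivalent to $\mu$.
Armstrong's theorem says that $D_m(\mu)$ is finite.

Let $\Us_m$ be the set of all subtrees of members of $\Rs_m$, and let $\Xs_m$ be the set of its $\preceq$-maximal elements.
Define an $n\times n$ matrix $M$, a vector $c_0$ and a number $W_m$ by
\[
M_{ij}=\sum_{p=1}^{j}(-1)^{j-p}\binom jp\binom{\ell p^k}{i},
\qquad c_0(i)=\binom{\ell}{i},
\qquad W_m=(M^mc_0)(1).
\]

\begin{theorem}\label{thm:main}
Let $\mu$ have $n$ states, $k$ actions and $\ell$ observations.
\begin{enumerate}
\item[(a)] For every $m$, $D_m(\mu)=|\Xs_m|$.
\item[(b)] For every $m$, $D_m(\mu)\leq W_m$, with equality whenever $\mu$ is positive.
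\item[(c)] If $k,\ell\geq2$, then $W_m\sim C\rho^m$ for some $C>0$, where the spectral radius $\rho$ of $M$ satisfies
\[
\frac{(\ell n^k)^n}{n^n}\leq\rho\leq\binom{\ell n^k}{n}\leq\frac{(\ell n^k)^n}{n!}.
\]
\item[(d)] There are an integer $d\geq0$ and a real $\beta\geq1$, depending on $\mu$, with $D_m(\mu)=\Theta(m^d\beta^m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each $\sigma\in\Us_m$ choose $\overline\sigma\in\Xs_m$ with $\sigma\preceq\overline\sigma$.
Take $\Xs_m$ as the state set.
The state $x$ shows $x(\epsilon)$, and action $a$ sends it to $\overline{x_a}$.
States of depth $0$ are absorbing.

Then $\tau^x(u)=x(u)$ whenever the right side is defined.
This follows by induction on the length of the word, from
\[
\tau^x(au)=\tau^{\overline{x_a}}(u)=\overline{x_a}(u)=x(au).
\]
Since $\Rs_m\subseteq\Xs_m$, the law of $R_m$ can be used as the initial distribution.
By Proposition~\ref{prop:law}, this environment is $m$-counterfactually equivalent to $\mu$.

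Conversely, take any deterministic environment that is $m$-counterfactually equivalent to $\mu$.
Each member of $\Rs_m$ is a truncation of the tree of an initial state.
So each member of $\Us_m$ is a truncation of the tree of some state.
Distinct members of $\Xs_m$ are incomparable, and hence need distinct states.

\medskip
(b) We first show that $W_m$ counts the trees of depth $m$ and width at most $n$.
Call a nonempty set $V$ of depth-$t$ trees \emph{narrow} if $|\{\tau_u:\tau\in V,\ |u|=j\}|\leq n$ for all $0\leq j\leq t$.
Let $c_t(i)$ count the narrow sets of size $i$.
For $t=0$ this agrees with the definition above.

A tree of depth $t+1$ consists of an observation and $k$ trees of depth $t$, its children.
A set of $i\leq n$ such trees is narrow exactly when the set of all their children is narrow.
Fix that set of children, of size $j$.
The possible sets of parents are the $i$-element subsets of $\Ob\times\{1,\ldots,j\}^k$ that use all $j$ indices.
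By inclusion and exclusion, there are $M_{ij}$ of these.
Hence $c_{t+1}=Mc_t$, and $c_m(1)=W_m$ as claimed.

Each member of $\Xs_m$ has width at most $n$.
Extend it to depth $m$ by giving all new words one fixed observation.
Equal subtrees on a level remain equal, and each new level has a single subtree, so the width stays at most $n$.
Incomparable trees have different extensions.
Thus $|\Xs_m|\leq W_m$.

Now let $\mu$ be positive, and let $\tau$ have depth $m$ and width at most $n$.
On each level, assign distinct states to the distinct subtrees, giving the root an initial state.
This prescribes some entries of an environment policy.
They have positive probability, and they force $R_m=\tau$.
So $\Rs_m$ consists of all $W_m$ such trees, and $|\Xs_m|\geq W_m$.

\medskip
(c) Suppose $|i-j|\leq1$.
All $j$ indices can be used by $\lceil j/2\rceil\leq i$ elements of $\Ob\times\{1,\ldots,j\}^k$, and that set has at least $2j\geq i$ elements.
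So $M_{ij}>0$.
Hence $M$ is primitive, and the Perron--Frobenius theorem gives $W_m\sim C\rho^m$.

Choosing one parent with first child $j$, for each $j\leq n$, shows that $\rho\geq M_{nn}\geq(\ell n^{k-1})^n$.
For the upper bound, let $v_j=\binom nj$.
Sorting the $i$-element subsets of $\Ob\times\{1,\ldots,n\}^k$ by the indices they use gives
\[
(Mv)_i=\binom{\ell n^k}{i}\leq\binom{\ell n^k}{n}v_i.
\]
The inequality holds because $\binom{\ell n^k}{i}/\binom ni$ is nondecreasing for $i\leq n$.
As $v$ is positive, $\rho\leq\binom{\ell n^k}{n}$.

\medskip
(d) Let $N_m=|\Rs_m|$, which is nondecreasing in $m$.
By Lemma~\ref{lem:restart}, each member of $\Xs_m$ is a truncation of a member of $\Rs^s_m$ for some reachable $s$.
The same lemma gives $|\Rs^s_m|\leq N_{m+n}$ for reachable $s$.
Therefore
\begin{equation}\label{eq:sandwich}
N_m\leq D_m(\mu)\leq nN_{m+n}.
\end{equation}

We show that $N_m$ counts the words of length $m+1$ in a regular language.
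Order $\Ac$ and $\Ob$.
Order the trees of each depth lexicographically, by root observation and then by children.
Given $\tau$ of depth $m$ and width at most $n$, list $V_t=\{\tau_u:|u|=t\}$ in increasing order.
The letter $B_t$ records, for each member of this list, its root observation and (if $t<m$) the positions of its children in $V_{t+1}$.
The alphabet is finite, and $B_0\ldots B_m$ determines $\tau$.

A word arises in this way exactly when
\begin{itemize}
\item $B_0$ has one entry, and each letter is a strictly increasing list of at most $n$ entries;
\item $B_m$ lists only observations, and each earlier $B_t$ uses exactly the positions of $B_{t+1}$.
\end{itemize}
Moreover, $\tau\in\Rs_m$ exactly when there are sets $U_t\subseteq\St$ and maps $\phi_t:U_t\to V_t$ such that
\begin{itemize}
\item $U_0$ contains an initial state;
\item each $s\in U_t$ can show the root observation of $\phi_t(s)$;
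\item for $t<m$, $s\in U_t$ and $a\in\Ac$, some $a$-successor $s'\in U_{t+1}$ of $s$ has $\phi_{t+1}(s')=\phi_t(s)_a$.
\end{itemize}
Indeed, an environment policy of positive probability producing $\tau$ gives $\phi_t(s_u)=\tau_u$.
Conversely, these observations and successors are entries of an environment policy that force $R_m=\tau$.
A nondeterministic finite automaton can guess the $\phi_t$, as maps to positions, and check all five conditions.

For any regular language there is a period $p$ such that, on each residue class modulo $p$, the number of words of length $m$ is eventually zero or is asymptotic to some $Cm^d\beta^m$ \cite[Theorem~V.3]{flajolet}.
Since $N_m$ is positive and nondecreasing, $d$ and $\beta$ are the same on all classes.
The claim follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{One environment for all turns}

Call a state $s$ \emph{rigid} if $R^s_\infty$ is almost surely constant.
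Successors of rigid states are rigid, by Lemma~\ref{lem:restart}.
Let $Z_0$ be the set of rigid states, and put
\[
Z_{i+1}=Z_i\cup\{s:\text{for every $a$, some $a$-successor of $s$ lies in $Z_i$}\}.
\]
These sets stop growing by step $n$. Let $Z=Z_n$.

\begin{theorem}\label{thm:all}
Consider the deterministic environments that are counterfactually equivalent to $\mu$.
\begin{enumerate}
\item[(a)] There is a finite one if and only if no reachable non-rigid state lies on a cycle of the transition graph.
\item[(b)] There is an at most countable one if and only if every reachable state lies in $Z$.
\item[(c)] Both conditions can be tested in polynomial time from the supports of $T$, $O$ and $T_0$.
\item[(d)] Fix $k,\ell\geq2$. Over the $n$-state environments satisfying (a), the largest number of states required is $\exp\left(\frac{k-1}{2}n^2\ln n+\bigO(n^2)\right)$. The implied constant depends only on $k$ and $\ell$.
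\end{enumerate}
\end{theorem}

\begin{proof}
If there is a finite (or countable) such environment, then $R_\infty$ lies almost surely in a finite (or countable) set.
Conversely, suppose that $R_\infty$ lies almost surely in a set $F$ that is closed under taking subtrees.
Then $F$ can serve as the state set, with $\tau$ showing $\tau(\epsilon)$ and moving to $\tau_a$ under $a$.

\medskip
(a) Suppose that $R_\infty$ lies almost surely in a finite set.
For all large $t$ it is then almost surely a function of $R_{t-1}$, and so is determined by $\Fs_t$.
By Lemma~\ref{lem:restart}, every state that can occur at such a time $t$ is rigid.
A reachable state on a cycle can occur at arbitrarily late times, so it is rigid.

Conversely, suppose that the condition holds, and order the reachable non-rigid states topologically.
A path that ends at a non-rigid state passes only through non-rigid states.
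So, for $t\leq n$, paths of length $t$ from reachable states can end at no more than $n-t$ non-rigid states.

Let $F$ be the set of infinite trees produced from reachable starting states by tables $\widehat T,\widehat O$ in which each entry has positive probability.
It is closed under subtrees and almost surely contains $R_\infty$.
Let $\Cs$ be the set of trees of rigid states.
From a rigid state, every such table produces that state's tree, because each finite part of the table has positive probability.

For $\tau\in F$, put $V_t=\{\tau_u:|u|=t\}\setminus\Cs$.
Then $|V_t|\leq n-t$ and $|V_t\cup\Cs|\leq n$.
In particular $V_n$ is empty.
Given $V_{t+1}$, the set $V_t$ is a subset of $\Ob\times(V_{t+1}\cup\Cs)^k$ with at most $i=n-t$ elements.
So it can be chosen in at most $(e\ell n^k/i)^i$ ways.
Either $\tau\in\Cs$ or $V_0=\{\tau\}$, and hence
\begin{equation}\label{eq:finite}
|F|\leq n+\prod_{i=1}^n\left(\frac{e\ell n^k}{i}\right)^i.
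\end{equation}

\medskip
(b) Suppose that all reachable states lie in $Z$.
For each $i$, each $s\in Z_{i+1}\setminus Z_i$ and each $a$, fix an $a$-successor $g(s,a)\in Z_i$.
Call turn $t$ \emph{good} if $\widehat T(s,a,t)=g(s,a)$ for all these pairs $(s,a)$.
Turns are good independently, with the same positive probability.
So almost surely there are $n$ consecutive good turns.
After them every action word has led to a rigid state, and $R_\infty$ is determined by the finitely many entries drawn so far.
Thus $R_\infty$ lies almost surely in a countable set.
The closure of that set under subtrees is also countable.

For the converse, suppose that some reachable state lies outside $Z$.
Let
\[
\alpha=\max_{s\notin Z}\ \sup_\tau\ \Prob(R^s_\infty=\tau).
\]
States outside $Z$ are not rigid.
So there are $b\geq1$ and $\eta>0$ such that, for every $s\notin Z$, each value of $R^s_{b-1}$ has probability at most $1-\eta$.

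Every state outside $Z$ has an action whose successors all lie outside $Z$.
Starting at $s\notin Z$ and following these actions gives an $\Fs_b$-measurable word $u$ of length $b$, with $s_u\notin Z$.
The event $R^s_\infty=\tau$ requires both $R^s_{b-1}\preceq\tau$ and $(R^s_\infty)_u=\tau_u$.
Conditioning on $\Fs_b$ and using Lemma~\ref{lem:restart} gives $\alpha\leq(1-\eta)\alpha$.
Thus $\alpha=0$.

In $\mu$, some fixed word leads outside $Z$ with positive probability.
Conditional on that event, the subtree at that word takes each value with probability zero.
So no countable set contains $R_\infty$ almost surely.

\medskip
(c) A state $s$ is non-rigid exactly when some action word played from $s$ can end in two different observations.
Form the graph on $\St\times\St$ in which both coordinates move to $a$-successors, for a common action $a$.
The condition says that $(s,s)$ leads to a pair whose first state can show some $o$ and whose second can show some $o'\neq o$.
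This computes $Z_0$ in polynomial time.
The remaining steps are graph searches and the $n$ iterations defining $Z$.

\medskip
(d) The upper bound follows from \eqref{eq:finite}, since $\sum_{i\leq n}i\ln i=\frac12n^2\ln n+\bigO(n^2)$.

For the lower bound, let $n$ be large, take the states $0,\ldots,n-1$, and start at $n-1$.
State $0$ is absorbing and shows $0$; the others show $1$.
The action $a^0$ sends $i\geq1$ to $i-1$.
Every other action sends it to a uniform element of $\{0,\ldots,i-1\}$.
The condition in (a) holds.
The state $s_u$ can be read from the response tree, as the number of ones at $u,ua^0,ua^0a^0,\ldots$.

Let $b=\lceil\log_2n\rceil$, and pick a second action $a^1$.
Fix $\widehat T(i,a^1,t+1)=\max(0,i-1-2^t)$ for $0\leq t<b$.
By binary expansion, words of length $b$ then lead to every state $i\leq n-1-b$.
Appending copies of $a^0$, words of each length $t\geq b$ lead to every state $i\leq n-1-t$.

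So the tree reveals every entry $\widehat T(i,a,t+1)$ with $t\geq b$, $a\neq a^0$ and $1\leq i\leq n-1-t$.
These entries are independent, and each has $i$ possible values.
The number of initial states required is therefore at least
\[
\prod_{j=1}^{n-1-b}(j!)^{k-1}=\exp\left(\tfrac{k-1}{2}n^2\ln n+\bigO(n^2)\right).\qedhere
\]
\end{proof}

\subsection{Underlying environments for a single agent}

Among deterministic environments that are $m$-equivalent to $\mu$, let $I_m$ be the least number of initial states, and $E_m$ the least number of states.
Let $L_m=L_m(\mu)$ be the largest number of length-$m$ histories that have positive probability under a single deterministic policy.
It is nondecreasing in $m$, and at most $\ell^{m+1}$.

In a deterministic environment, such a policy gets one history from each initial state.
Hence
\[
L_m\leq I_m\leq E_m.
\]
This lower bound looks at one policy at a time, while the environment must serve all of them.
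It is nevertheless close to the truth, because of the following lemma.

In the lemma, the action and observation sets may vary with the turn.
A \emph{flow} is a nonnegative function $w$ on histories of length at most $m$, such that $w(h)=\sum_ow(hao)$ for every $h$ of length less than $m$ and every $a$.
Its \emph{mass} is $|w|=\sum_{o_0}w(o_0)$.
Each $\chi_\tau$ is a flow of mass $1$, and so is $w_\mu$.
Let $L(w)$ be the largest number of length-$m$ histories with $w(h)>0$ that follow a single deterministic policy.
Thus $L(w_\mu)=L_m$.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(a)] An integer-valued flow $w$ of mass $Q\geq1$ is a positive combination of at most $1+L(w)\ln Q$ flows $\chi_\tau$.
\item[(b)] Let a random tree $R$ be a function of a random variable with at most $Q$ outcomes, whose probabilities take at most $K$ distinct values. Then $w=\E\chi_R$ is a convex combination of at most $K(1+L(w)\ln Q)$ flows $\chi_\tau$.
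\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $L=L(w)$.
Set $v(h)=w(h)$ on histories of length $m$, and define backwards
\[
v(h)=\min_a\max_ov(hao),\qquad c=\max_{o_0}v(o_0).
\]
The number $c$ is an integer.

Let $\tau$ be the tree that starts with a maximising $o_0$ and answers each action with a maximising observation.
Every history contained in $\tau$ has $v\geq c$.
Those of length $m$ therefore have $w\geq c$.
So do the shorter ones, since $w$ does not increase when a history is extended.
Thus $w-c\chi_\tau$ is again an integer-valued flow.

Let $\pi$ be the policy that always takes a minimising action.
Every history following $\pi$ has $v\leq c$.
The values of $w$ on the length-$m$ histories following $\pi$ sum to $|w|$, and at most $L$ of them are nonzero.
Hence $c\geq|w|/L$.

So subtracting $c\chi_\tau$ multiplies the mass by at most $1-1/L$.
It does not increase $L(w)$, and can be repeated while the mass is positive.
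After $j$ steps the mass is an integer no larger than $Qe^{-j/L}$.
It is therefore zero within $\lfloor L\ln Q\rfloor+1$ steps, and a flow of mass zero vanishes.

(b) Group the outcomes of positive probability by their probability.
This writes $w=\sum_jp_jw_j$ with at most $K$ terms, where $p_j>0$ and $w_j$ is an integer-valued flow of mass at most $Q$.
The support of $w_j$ lies in that of $w$, so $L(w_j)\leq L(w)$.
Apply (a) to each $w_j$.
The resulting coefficients sum to $|w|=1$.
\end{proof}

For one action followed by one observation, the procedure in (a) is the greedy coupling of \cite{kocaoglu}.
Geometric decay of the remaining mass in that setting appears in \cite{li,compton}.
The point of the lemma is that $m$ adaptive turns cost only one logarithmic factor in total.

\begin{theorem}\label{thm:one}
For every environment $\mu$:
\begin{enumerate}
\item[(a)] There are constants $C,c$ with $L_m\leq I_m\leq C(m+1)^cL_m$ for all $m$. If all values of $T$, $O$ and $T_0$ are multiples of $1/q$, for a positive integer $q$, then $I_m\leq1+(2m+2)L_m\ln q$.
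\item[(b)] The limits $\lim E_m^{1/m}$ and $\lim L_m^{1/m}$ exist and are equal.
\item[(c)] For $m\geq2$, $E_m\leq\ell^m m^{\bigO(\log m)}$. If $\mu$ is positive, then $E_m\geq\ell^{m+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A convex combination $w_\mu=\sum_jp_j\chi_{\tau^j}$ gives an $m$-equivalent deterministic environment.
Its states are the subtrees of the $\tau^j$, those of depth $0$ being absorbing, and it starts at $\tau^j$ with probability $p_j$.

The tree $R_m$ is a function of the environment policy, which has $Q=n^{1+nkm}\ell^{n(m+1)}$ outcomes.
The probability of each outcome is a value of $T_0$ times a monomial in the $n^2k+n\ell$ values of $T$ and $O$, with exponents at most $m+1$.
So Lemma~\ref{lem:flow}(b) applies with
\begin{equation}\label{eq:types}
K\leq n(m+2)^{n^2k+n\ell},\qquad\ln Q=\bigO(m+1).
\end{equation}
In the rational case, apply Lemma~\ref{lem:flow}(a) to the integer-valued flow $q^{2m+2}w_\mu$.

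\medskip
(b) The trees used in (a) may have exponentially many subtrees.
To control the total number of states, we apply the lemma separately to blocks of turns.

For $b\geq1$, consider the following auxiliary interaction.
Its first action is the choice of a reachable state $s$, with trivial observations before and after it.
Then come actions $a_1,\ldots,a_b\in\Ac$.
They are answered by $o_1,\ldots,o_{b-1}$ and finally by the pair $(o_b,s_b)$, all generated by $\mu_s$.
The state $s_b$ is again reachable.

The tree of this interaction is a function of an environment policy of length $b$.
Its flow has $L(w)\leq n\max_sL_b(\mu_s)$, the maximum being over reachable $s$.
Also $L_b(\mu_s)\leq L_{b+n}$.
To see this, play a word of length less than $n$ that can lead to $s$, and then follow a maximising policy for $\mu_s$.

By Lemma~\ref{lem:flow}(b) and \eqref{eq:types}, there is a random tree $Y$ with the same flow as the auxiliary interaction, whose number of values $y_b$ satisfies
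\begin{equation}\label{eq:block}
y_b\leq C'(b+1)^{c}\min(\ell^b,L_{b+n}).
\end{equation}
Here $C'$ and $c$ do not depend on $b$.

Choose times $0=t_0<t_1<\cdots<t_J=m$, and put $b_j=t_j-t_{j-1}$.
Draw $(s_0,o_0)$ as in $\mu$, and independent trees $Y_1,\ldots,Y_J$ for the block lengths $b_1,\ldots,b_J$.
Define a deterministic environment whose state during block $j$ is
\[
(j,\ s,\ o,\ u,\ Y_j,\ldots,Y_J).
\]
Here $s$ is the state at which the block began, $o$ is the observation now shown, and $u$ is the word played so far in the block, with $|u|<b_j$.
It starts at $(1,s_0,o_0,\epsilon,Y_1,\ldots,Y_J)$.

On action $a$, it reads the next observation from $Y_j$ at $(s,ua)$, and replaces $u$ by $ua$.
If this completes the block, it also reads the new $s$ from $Y_j$, discards $Y_j$, empties $u$, and increases $j$.
After the last block it enters an absorbing state showing the last observation.

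Fix any $m$ actions.
Given the outputs of the earlier blocks, the observations and final state of block $j$ have the law generated by $\mu_s$, because $Y_j$ is independent of those outputs.
By the Markov property of $\mu$, the whole observation sequence has the right law.
So this environment is $m$-equivalent to $\mu$.
There are at most $(2k)^{b_j}$ words $u$ in block $j$, whence
\begin{equation}\label{eq:total}
E_m\leq\ell+n\ell\sum_{j=1}^J(2k)^{b_j}\prod_{i=j}^Jy_{b_i}.
\end{equation}

With all blocks of length $b$, this gives $E_{Jb}\leq\ell+n\ell J(2k)^by_b^J$.
Since $E_m$ is nondecreasing, $\limsup_mE_m^{1/m}\leq y_b^{1/b}$ for every $b$.
By \eqref{eq:block},
\[
\limsup_mE_m^{1/m}\leq\liminf_bL_b^{1/b}.
\]
Together with $L_m\leq E_m$, this proves (b).

\medskip
(c) One state suffices if $\ell=1$, so let $\ell\geq2$ and $\gamma=\ln\ell/\ln(2k)$.
The memory freed by discarding earlier trees can be used to record longer blocks.
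Choose
\[
b_j=\min\bigl(m-t_{j-1},\ \lfloor\gamma t_{j-1}\rfloor+1\bigr).
\]
Then $t_1=1$, and $t_j\geq(1+\gamma)t_{j-1}$ for $j<J$, so $J=\bigO(\log m)$.
By the choice of $b_j$ and by \eqref{eq:block},
\[
(2k)^{b_j}\leq2k\,\ell^{\,t_{j-1}},\qquad
\prod_{i=j}^Jy_{b_i}\leq\ell^{\,m-t_{j-1}}\bigl(C'(m+1)^c\bigr)^J,
\]
where we take $C'\geq1$.
Substituting into \eqref{eq:total} gives the upper bound.
If $\mu$ is positive, then $L_m=\ell^{m+1}$.
\end{proof}

\subsection{Limits of the single-agent construction}

The polynomial factor in Theorem~\ref{thm:one}(a) is needed.
It must be linear in the rational case, and its degree must depend on $\mu$ in general.

\begin{proposition}
There is a four-state environment, with probabilities in $\{0,\frac12,1\}$, such that $L_m\leq2$ and $I_m\geq m-1$ for all $m\geq1$.
For every $d\geq1$, there is a four-state environment such that $L_m\leq2$ and $I_m\geq\binom{m-1+d}{d}$ for all $m\geq1$.
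\end{proposition}
\begin{proof}
Two states hold a bit and show a blank.
The action \emph{stop} moves to one of two absorbing states, which shows that bit.
The other actions only alter the hidden bit, so $L_m\leq2$.
Let $p(u)$ be the probability that the bit is $1$ after a word $u$ of these other actions.
In an $m$-equivalent deterministic environment, each $p(u)$ with $|u|<m$ is the total probability of a set of initial states.

For the first claim, use the binary automaton of Rabin \cite{rabin}.
The bit starts at $0$, and the action $a\in\{0,1\}$ overwrites it with $a$ with probability $1/2$.
Then $p(a_1\ldots a_t)=0.a_t\ldots a_1$ in binary.
This takes $2^{m-1}$ values for $t=m-1$, so $2^{I_m}\geq2^{m-1}$.

For the second, take algebraically independent $x_1,\ldots,x_d\in(0,1)$.
The bit starts at $1$, and action $i$ resets it to $0$ with probability $1-x_i$.
The $p(u)$ are then the $\binom{m-1+d}{d}$ monomials of degree less than $m$.
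These are linearly independent over $\mathbb{Q}$, and lie in the rational span of the initial probabilities.
\end{proof}

The base $\ell$ is also special to one agent.
The proof is the rank argument familiar from orthogonal arrays \cite{rao}.

\begin{proposition}\label{prop:two}
Let $\mu$ be positive, with $n\geq2$.
A deterministic environment that is $m$-equivalent to $\mu$ for two agents has at least $(\ell-1)(k\ell)^m$ initial states.
\end{proposition}
\begin{proof}
Fix an observation $0$, and let $H$ be the set of the $(\ell-1)(k\ell)^m$ histories of length $m$ with $o_m\neq0$.
For $h\in H$, take the tree that contains $h$ and shows $0$ everywhere else.
It contains no other member of $H$.
It has width at most $2$, so it lies in $\Rs_m$ by the proof of Theorem~\ref{thm:main}(b).

The random variables $\chi_{R_m}(h)$, for $h\in H$, are therefore linearly independent.
So the matrix $\E[\chi_{R_m}(h)\chi_{R_m}(h')]$ has rank $|H|$.
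Its entries are instances of \eqref{eq:cf} with $r=2$, so the deterministic environment has the same matrix.
There it is a sum of matrices of rank at most one, with one term for each initial state.
\end{proof}

Lastly, the test in Theorem~\ref{thm:all}(b) has no counterpart for ordinary equivalence.

\begin{proposition}
It is undecidable whether a given environment with rational probabilities is equivalent to an at most countable deterministic environment.
\end{proposition}
\begin{proof}
Let $p(u)$ be the probability that a probabilistic finite automaton, with rational transitions, accepts the word $u$.
Gimbert and Oualhadj \cite{gimbert} proved it undecidable whether $\sup_up(u)=1$.

Build an environment that runs the automaton while showing blanks, and has one extra action $\#$.
From an accepting state, $\#$ shows a fair coin and restarts the automaton; this uses two extra copies of its starting state.
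From any other state, $\#$ leads to an absorbing state showing \emph{dead}.
Under the actions $u_1\#u_2\#\cdots$, the probability of seeing any given first $j$ coins is $\prod_{i\leq j}(p(u_i)/2)$.
These numbers determine $w_\mu$.

If $\sup p=1$, choose words with $\prod_{i\geq1}p(u_i)>0$.
With positive probability the agent sees infinitely many coins, and each such sequence has probability zero.
This cannot happen in a countable deterministic environment.

Otherwise choose $v$ with $\sup p<v<1$.
Draw a finite list that has length at least $j$ with probability $v^j$.
Its entries are independent pairs, each made of a fair coin and an independent integer equal to $i\geq1$ with probability $2^{-i}$.
A state holds the remaining list, the word $u$ played since the last $\#$, and the current observation.
There are countably many states.

On $\#$, remove the first pair from the list, and let $i$ be its integer.
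If the $i$th binary digit of $p(u)/v$ is $1$, show its coin.
If not, or if the list was empty, go to \emph{dead}.
Any given first $j$ coins are seen with probability $v^j\prod_{i\leq j}(p(u_i)/(2v))$, as required.
\end{proof}

The optimal growth rate is thus known for one agent, and for an unlimited number of agents.
It remains open for a fixed number $r\geq2$.

\begin{thebibliography}{99}

\bibitem{armstrong}
S.~Armstrong. Counterfactual equivalence for POMDPs, and underlying deterministic environments. arXiv:1801.03737, 2018.

\bibitem{balke}
A.~Balke and J.~Pearl. Counterfactual probabilities: computational methods, bounds and applications. In \emph{UAI}, 1994.

\bibitem{campeanu}
C.~C\^ampeanu, N.~S\^antean, and S.~Yu. Minimal cover-automata for finite languages. \emph{Theoretical Computer Science}, 267, 2001.

\bibitem{clement}
J.~Cl\'ement and A.~Genitrini. An iterative approach for counting reduced ordered binary decision diagrams. arXiv:2211.04938, 2022.

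\bibitem{compton}
S.~Compton. A tighter approximation guarantee for greedy minimum entropy coupling. arXiv:2203.05108, 2022.

\bibitem{demelo}
A.~A. de Melo and M.~de Oliveira Oliveira. Second-order finite automata. arXiv:2108.12751, 2021.

\bibitem{flajolet}
P.~Flajolet and R.~Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{gimbert}
H.~Gimbert and Y.~Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. In \emph{ICALP}, 2010.

\bibitem{kocaoglu}
M.~Kocaoglu, A.~G. Dimakis, S.~Vishwanath, and B.~Hassibi. Entropic causal inference. In \emph{AAAI}, 2017.

\bibitem{koller}
D.~Koller and N.~Megiddo. Finding mixed strategies with small supports in extensive form games. \emph{International Journal of Game Theory}, 25, 1996.

\bibitem{li}
C.~T. Li. Efficient approximate minimum entropy coupling of multiple probability distributions. \emph{IEEE Transactions on Information Theory}, 2021.

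\bibitem{ng}
A.~Y. Ng and M.~Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. In \emph{UAI}, 2000.

\bibitem{rabin}
M.~O. Rabin. Probabilistic automata. \emph{Information and Control}, 6, 1963.

\bibitem{rao}
C.~R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. \emph{Supplement to the Journal of the Royal Statistical Society}, 9, 1947.

\bibitem{seed}
\emph{The seed entropy of exact causal channel realizations: an exact two-use value and a three-use construction}. arXiv:2612.27484, 2026.

\bibitem{zhang}
J.~Zhang, J.~Tian, and E.~Bareinboim. Partial counterfactual identification from observational and experimental data. arXiv:2110.05690, 2021.

\end{thebibliography}

\end{document}
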